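# Solving Mixed-Integer Nonlinear Programs using Adaptive Relaxations that Compete with Every Triangulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution of mixed-integer nonlinear programs (MINLPs) by a sequence of mixed-integer linear (MIP) relaxations. Burlacu, Geißler, and Schewe proved finite termination of such a method and bounded its iterations by the size of a uniformly fine mesh. We replace this quantity by the size of the best piecewise linear relaxation for the given instance. The nonlinearities are continuous functions on boxes of fixed dimension $d$, accessed through a maximization oracle. Suppose that a relaxation on $K$ arbitrary simplices, widened by a margin $\gamma>0$, proves a lower bound or infeasibility. Our deterministic algorithm, which knows neither the simplices nor $K$ nor $\gamma$, then terminates or attains this bound within $O(K\log(1/\delta))$ iterations. Here $\delta$ is determined by $\gamma$ and the moduli of continuity. The $t$-th MIP has $O(t\log(2t))$ variables and constraints per nonlinearity. At tolerance $\epsilon$, every fixed subdivision rule with bounded branching needs $\Omega(\epsilon^{1-d})$ iterations on some Lipschitz instances that we solve in $O(\log(1/\epsilon))$ iterations. We also give nearly matching lower bounds for deterministic methods that see the linear constraints only through the MIP solver, with relaxations measured by their number of hyperplanes.

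*Key words and phrases.* Mixed-Integer Nonlinear Programming, Piecewise Linear Relaxation, Adaptivity, Iteration Complexity, Multiplicative Weights.

## 1. Introduction

An MINLP can be handed to an MIP solver once the graph of each nonlinearity is enclosed in a piecewise linear band. Accurate bands make the MIP large, so one starts with coarse bands and tightens them where the MIP solution violates the original constraints. Using the relaxations of [13], Burlacu, Geißler, and Schewe proved that this loop is correct and finite for continuous nonlinearities, provided that the refinement drives the diameters of the simplices to zero [8, Theorem 3.6]. Their iteration bound counts the simplices of a uniformly fine mesh. For longest-edge bisection and $L$-Lipschitz functions on the unit $d$-cube, it is $(L/\epsilon)^{O(d^2)}$ per nonlinearity.

We prove a convergence theorem in which the uniform mesh is replaced by the best relaxation for the instance. Fix $d$, take any triangulations with $K$ simplices in total, and widen their bands by a margin $\gamma$. The simplices may have any shape and may be chosen with full knowledge of the problem. For Lipschitz functions, our algorithm stops or reaches the lower bound of this relaxation within $O(K\log(2L/\gamma))$ iterations. It stops within that number if every point of the relaxation costing at most the true optimum meets the tolerance. For merely continuous functions only the argument of the logarithm changes. The work outside the MIP solver is polynomial in the numbers of iterations and nonlinearities.

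The outer loop and the output guarantee are those of [8], but the refinement differs in two ways. We remove overlapping regions from the space containing the graph instead of subdividing the domain. Moreover, the regions are chosen from the whole history of MIP solutions. Some change is necessary: we show that every fixed subdivision rule with bounded branching can be exponentially slower, and inserting points of maximal error need not converge [8, Theorem 3.8].

Subsequent work has mainly concerned other fixed rules. Burlacu [7] showed that red refinement fits the framework. Since each generation multiplies the number of simplices by $2^d$ and essentially halves the mesh size, this gives the worst-case order $(L/\epsilon)^d$. Worst-case bounds for a method based on boxes appear in [14]. We do not lower the exponent $d$ for general Lipschitz functions. For Lipschitz functions that are semialgebraic, or more generally definable, we obtain the exponent $d/2$ up to a logarithm, whereas fixed rules cannot do better than $d-1$.

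Instance-dependent bounds are known for optimizing one Lipschitz function [5, 15] and, under growth conditions, for spatial branch-and-bound [16]. They count intervals, balls, or boxes. Approximations with few freely shaped pieces are studied in [2, 10], but these must be accurate everywhere, whatever the remaining constraints are. We know of no earlier method for (P) below with a guarantee relative to arbitrary triangulations tailored to the instance.

Our technique comes from learning theory and computational geometry. The two weight updates are the promotion and elimination steps of Littlestone's Winnow algorithm [18], with weights stored implicitly in the spirit of Maass and Warmuth [19]. Reweighting for covering problems is developed in [3, 6, 9], and our derandomization follows Raghavan [21]. We show how to obtain small, valid MIP relaxations from these tools and how to compare them with arbitrary triangulations.

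Section 2 states the problem and the algorithm. Section 3 contains the convergence theorem and the lower bounds. Section 4 applies the theorem to nonsmooth functions, and Section 5 discusses variants, including one that uses only the oracle of [8].

## 2. Problem Statement and Algorithm

We write the MINLP as

$$\min\{c^\top x:\ x\in X,\ y_f=f(x_f)\text{ for all } f\in\mathcal F\}.\tag{P}$$

The set $X$ is compact and is described by linear constraints and integrality conditions. The family $\mathcal F$ consists of $k$ continuous functions, and $(x_f,y_f)\in\mathbb R^d\times\mathbb R$ is an affine function of $x$, typically a scaled subvector. The problems of [8] with box domains take this form once every nonlinear term has its own variable.

Put $n=d+1$. After scaling, each $f$ maps $D=[0,1]^d$ into $[0,1]$, we have $(x_f,y_f)\in B=[0,1]^n$ for $x\in X$, and there is a common tolerance $\epsilon\in(0,1/2]$. A point $x\in X$ is *$\epsilon$-feasible* if $|y_f-f(x_f)|\le\epsilon$ for all $f$. The optimal value of (P) is $v^*$, with $v^*=\infty$ if (P) is infeasible.

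Given $f$, a simplex $S\subseteq D$, and an affine function $\phi$, an oracle returns the maximum and minimum of $f-\phi$ on $S$ and points attaining them. In [8], only the values are needed, and only for interpolants $\phi$. Section 5 treats this weaker oracle.

Simplices are full-dimensional, and $\|\cdot\|$ is the maximum norm. Unless stated otherwise, implied constants depend only on $d$. Work is measured in arithmetic operations on real numbers.

### 2.1. MIP Relaxations

The relaxation in [8] uses a triangulation of $D$ for each $f$. It requires that some simplex $S\ni x_f$ satisfies

$$\phi_S(x_f)-\max_S(\phi_S-f)\ \le\ y_f\ \le\ \phi_S(x_f)+\max_S(f-\phi_S),\tag{1}$$

where $\phi_S$ interpolates $f$ at the vertices of $S$. We compare our algorithm with a larger class of relaxations.

**Definition 2.1.** A *piece* consists of a function $f\in\mathcal F$, a simplex $S\subseteq D$, and affine functions with $\phi^-\le f\le\phi^+$ on $S$. It *excludes* $x$ *with margin* $\gamma$ if

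$$x_f\in S\quad\text{and}\quad y_f\notin[\phi^-(x_f)-\gamma,\ \phi^+(x_f)+\gamma].$$

For a finite family $\mathcal S$ of pieces, $X(\mathcal S,\gamma)$ is the set of points of $X$ that no piece of $\mathcal S$ excludes with margin $\gamma$.

Pieces may overlap and need not cover $D$. If they are the bands (1) of triangulations, then $X(\mathcal S,\gamma)$ is contained in the relaxation of [8] widened by $\gamma$. It therefore gives a lower bound at least as good.

**Definition 2.2.** A family $\mathcal S$ is a *certificate with margin* $\gamma$ if every $x\in X(\mathcal S,\gamma)$ with $c^\top x\le v^*$ is $\epsilon$-feasible. We denote the least size of such a family by $K(\gamma)$, with $K(\gamma)=\infty$ if there is none.

*Remark 2.3.* Suppose that the pieces of each $f$ cover $D$ and satisfy $\phi^+-\phi^-\le\epsilon/2$ on their simplices. Then they form a certificate with margin $\epsilon/2$. Hence $K(\epsilon/2)<\infty$ by uniform continuity.

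If no $\epsilon$-feasible point exists, the method of [8] can only stop with an infeasible MIP. By compactness, its final triangulations are then a certificate for all small $\gamma$. If $\epsilon$-feasible points exist, that method may find one before it has a certificate. In this case Theorem 3.5(a) still compares the lower bounds.

For our own relaxations we split each equation into two inequalities. Let $\mathcal G$ contain, for each $f$, the function $g=f$ with $p_g(x)=(x_f,y_f)$ and the function $g=1-f$ with $p_g(x)=(x_f,1-y_f)$. The nonlinear constraints become

$$p_g(x)\in H_g:=\{(u,y)\in B:\ y\le g(u)\}\qquad\text{for all } g\in\mathcal G.$$

We identify $a\in A:=[-1,1]^{n+1}$ with the affine function $a(p)=a^\top(p,1)$. A tuple $\omega=(a_0,\dots,a_n)\in A^{n+1}$ defines the *cut*

$$C_\omega=\{p\in B:\ a_j(p)>0\text{ for } j=0,\dots,n\}.$$

The *closed cut* $\bar C_\omega$ is defined by the weak inequalities.

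Given a list of $s$ cuts and an integer $\theta$, let $R$ be the set of points of $B$ that lie in at most $\theta$ of the cuts, counted with multiplicity. Since $a(p)\le n+1$ on $B$, the condition $p\in R$ is modeled by

$$
\begin{aligned}
a_{ij}(p)&\le(n+1)(1-z_{ij}) &&\text{for } i=1,\dots,s,\ j=0,\dots,n,\\
\textstyle\sum_j z_{ij}&\le1&&\text{for } i=1,\dots,s,\\
\textstyle\sum_{i,j}z_{ij}&\ge s-\theta, &&z_{ij}\in\{0,1\}.
\end{aligned}\tag{2}
$$

A single cut may meet $H_g$. We only require that $H_g\subseteq R$.

### 2.2. The Algorithm

Fix an integer $r\ge2$, for instance $r=2$. For each $g$ we keep a list $P_g^+$ of earlier MIP solutions and a list $P_g^-$ of points of $H_g$. They define the weights

$$
w_g(\omega)=\begin{cases}0&\text{if } C_\omega\text{ contains a point of } P_g^-,\\ r^{\,j}&\text{otherwise, where } j\text{ entries of } P_g^+\text{ lie in } C_\omega.\end{cases}
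$$

Let $\mu$ be the uniform probability measure on $A^{n+1}$, and put

$$W_g=\int w_g\,d\mu,\qquad W_g(p)=\int_{\{\omega:\ p\in C_\omega\}}w_g\,d\mu .$$

The next relaxation removes all points $p$ for which $W_g(p)$ is large.

**Algorithm 1** (Global optimization by reweighted MIP relaxations)

*Require:* A problem (P), a tolerance $\epsilon$, and an integer $r\ge2$.

*Ensure:* An $\epsilon$-feasible optimal solution of an MIP relaxation of (P), or a correct report of infeasibility.

1. Initialize all lists as empty and set $t\leftarrow1$.
2. For each $g\in\mathcal G$, compute $R_g$ by Algorithm 2.
3. Solve $\Pi^t:\ \min\{c^\top x:\ x\in X,\ p_g(x)\in R_g\text{ for all } g\}$, using (2).
4. If $\Pi^t$ is infeasible, return *infeasible*. Otherwise let $x^t$ be an optimal solution.
5. If $x^t$ is $\epsilon$-feasible, return $x^t$.
6. Append $p_g(x^t)$ to $P_g^+$ for each $g$, increase $t$, and go to line 2.

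**Algorithm 2** (Construction of the relaxation for $g$)

1. Compute a list of cuts and a threshold $\theta$ from $w_g$ as in Lemma 3.1.
2. Subdivide $B$ into closed full-dimensional polytopes by the hyperplanes of these cuts. Call a polytope *removed* if its interior lies in more than $\theta$ cuts.
3. If a removed polytope contains a point $p\in H_g$, append $p$ to $P_g^-$ and go to line 1.
4. Return the set $R$ given by the list and $\theta$.

To test a polytope $Q$ in line 3, we maximize $g(u)-y$ over $(u,y)\in Q$. The maximum is attained on a lower facet. After triangulating the lower facets, it takes one oracle call per simplex.

## 3. Theoretical Results

We first analyze Algorithm 1. We then show that fixed subdivision rules admit no comparable guarantee, and finally prove lower bounds for a broad class of methods.

### 3.1. Convergence Results

In fixed dimension, the faces of a hyperplane arrangement can be enumerated, and its bounded cells triangulated, with polynomially many operations; see [11]. We use these facts to replace the weights by a short list of cuts.

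**Lemma 3.1.** *Let $N=|P_g^+|+|P_g^-|+\lceil W_g\rceil+1$. With $N^{O(1)}$ operations one can deterministically compute an integer $\theta=O(\log N)$ and a list of $\lceil W_g\rceil\theta$ cuts such that, for every $p\in B$:*

*(i) if $p$ lies in at most $\theta$ of the cuts, then $W_g(p)\le3$;*

*(ii) if $p$ lies in more than $\theta$ of the closed cuts, then $W_g(p)\ge1/4$.*

*Proof.* Put $V=\lceil W_g\rceil$. Empty cuts have weight one and form a set of positive measure, so $V\ge1$.

We first pass to a finite measure. Subdivide $A$ by the hyperplanes $\{a:a(p)=0\}$ of all stored points $p$, and triangulate the cells. This gives $N^{O(1)}$ simplices, and $w_g$ is constant almost everywhere on each product of $n+1$ of them.

For each simplex $\Delta$, choose a set of $V^{O(1)}$ points such that the fraction of points in any open or closed halfspace differs from the fraction of the volume of $\Delta$ in it by at most $1/(4(n+1)V)$. By affine invariance it suffices to do this for the standard simplex. There we take the centers of the grid cubes of side $h$ contained in it. The uncovered part and the cubes meeting a given hyperplane have volume $O(h)$, so some $h$ of order $1/V$ works.

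Distribute the weight of each product of simplices evenly over the product of their point sets. This defines a measure $\nu$ of mass $W_g$ with $N^{O(1)}$ atoms. The conditions $p\in C_\omega$ and $p\in\bar C_\omega$ describe products of $n+1$ halfspaces and differ on a $\mu$-null set. For numbers in $[0,1]$ we have $|\prod\alpha_j-\prod\alpha_j'|\le\sum|\alpha_j-\alpha_j'|$. Hence both

$$\nu(p):=\nu\{\omega:p\in C_\omega\}\quad\text{and}\quad\bar\nu(p):=\nu\{\omega:p\in\bar C_\omega\}$$

are within $1/4$ of $W_g(p)$. Add an atom of mass $V-W_g$ whose closed cut is empty, so that $\nu/V$ is a probability measure.

Which cuts and closed cuts of the atoms contain $p$ depends only on the face of their hyperplane arrangement that contains $p$. Choose a representative of each of the $M=N^{O(1)}$ faces meeting $B$. Put $\theta=\lceil6\ln(2M)\rceil$ and draw $V\theta$ atoms independently from $\nu/V$. Let $Z_p$ and $\bar Z_p$ count the drawn cuts and closed cuts containing $p$. Then

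$$
\begin{aligned}
\mathbb E\,2^{\theta-Z_p}&\le2^\theta(1-1/V)^{V\theta}\le(2/e)^\theta&&\text{if }\nu(p)\ge2,\\
\mathbb E\,2^{\bar Z_p-\theta}&\le2^{-\theta}(1+1/(2V))^{V\theta}\le(\sqrt e/2)^\theta&&\text{if }\bar\nu(p)\le1/2.
\end{aligned}
$$

Both bounds are at most $e^{-\theta/6}\le1/(2M)$. Each representative falls under at most one case, so the sum of these random variables has expectation at most $1/2$.

Fix the draws one at a time without increasing the conditional expectation of the sum. Each conditional expectation is an explicit sum of at most $M$ products, so this takes $N^{O(1)}$ operations. In the resulting list every term is smaller than one. Thus $Z_p\le\theta$ implies $\nu(p)<2$, and $\bar Z_p>\theta$ implies $\bar\nu(p)>1/2$. This proves (i) and (ii). □

**Lemma 3.2.** *In iteration $t$, Algorithm 2 returns a set $R_g\supseteq H_g$ defined by $O(rt\log(rt))$ cuts. At that moment, $W_g(p)\le3$ for all $p\in R_g$. All calls for $g$ up to this iteration use $(rt)^{O(1)}$ operations and oracle calls.*

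*Proof.* The bound on $W_g(p)$ is Lemma 3.1(i). Since $p_g(x^t)\in R_g$, line 6 of Algorithm 1 increases $W_g$ by $(r-1)W_g(p_g(x^t))\le3(r-1)$. The initial value is one. The initial value and all increases before iteration $t$ therefore sum to at most $3rt$.

A point $p$ found in line 3 of Algorithm 2 lies in more than $\theta$ closed cuts. Appending it to $P_g^-$ decreases $W_g$ by $W_g(p)\ge1/4$. As $W_g\ge0$, this happens at most $12rt$ times through iteration $t$. So Algorithm 2 terminates, and $N=O(rt)$ in every application of Lemma 3.1. The bounds on size and work follow.

Finally, suppose that $p\in H_g$ lies in more than $\theta$ cuts of the returned list. Take a polytope $Q\ni p$ of the subdivision. The strict inequalities defining these cuts hold near $p$, and hence throughout the interior of $Q$. Thus $Q$ is removed and meets $H_g$, which contradicts the test in line 3. □

For $\gamma\in(0,1]$, let $\delta(\gamma)$ be the largest integer power of two $\delta\le\gamma/8$ such that

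$$|f(u)-f(u')|\le\gamma/2\quad\text{for all } f\in\mathcal F\text{ and } u,u'\in D\text{ with }\|u-u'\|\le2\delta.\tag{3}$$

It exists by uniform continuity. If all $f$ are $L$-Lipschitz with $L\ge1$, then $\delta(\gamma)\ge\gamma/(16L)$. The algorithm does not use this number.

The next lemma shows that many cuts can do the work of a given piece, however thin its simplex and however steep its affine functions.

**Lemma 3.3.** *Let $g\in\mathcal G$, let $\phi$ be affine with $\phi\ge g$ on a simplex $S\subseteq D$, and let $\delta=\delta(\gamma)$. The set*

$$E=\{(u,y)\in B:\ u\in S,\ y\ge\phi(u)+\gamma\}$$

*is covered by $O(1)$ simplices $\Sigma\subseteq B$, each of which admits a set $\Gamma\subseteq A^{n+1}$ with $\mu(\Gamma)\ge\delta^{O(1)}$ and*

$$\Sigma\subseteq C_\omega\subseteq\{(u,y)\in B:\ y\ge g(u)+\gamma/4\}\qquad\text{for all }\omega\in\Gamma.\tag{4}$$

*Proof.* We may assume $E\ne\emptyset$. The polytope $E$ is defined by $d+3$ inequalities and so has $O(1)$ vertices. For each vertex, choose a cube of the grid $\delta\mathbb Z^n$ in $B$ that contains it. The convex hull of these cubes contains $E$, and each of its points is within distance $\delta$ of $E$. Triangulate this hull without new vertices. We obtain $O(1)$ simplices with vertices in $\delta\mathbb Z^n\cap B$.

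Let $\Sigma$ be one of them, with vertices $v_0,\dots,v_n$ and barycentric coordinate functions $\lambda_0,\dots,\lambda_n$. The matrix with columns $(v_j,1)$ has entries in $[0,1]$ and determinant at least $\delta^n$ in absolute value. By Cramer's rule, all coefficients of the $\lambda_j$ are at most $M=n!\,\delta^{-n}$ in absolute value.

Put $\tau=\delta/(n+1)$. Let $\Gamma$ consist of all tuples with

$$a_j=\frac{\lambda_j+\tau/2+b_j}{2M},\qquad j=0,\dots,n,$$

where $b_j$ is affine with all coefficients of absolute value less than $\tau/(2n+2)$. Then $a_j\in A$, and since $\delta\le1/8$,

$$\mu(\Gamma)=\Big(\frac{\tau}{4(n+1)M}\Big)^{(n+1)^2}\ge\delta^{O(1)}.$$

On $B$ we have $0<\tau/2+b_j<\tau$. The left inequality gives $\Sigma\subseteq C_\omega$. The right one shows that every $p=(u,y)\in C_\omega$ satisfies $\lambda_j(p)>-\tau$ for all $j$. Hence

$$p'=\sum_j\frac{\lambda_j(p)+\tau}{1+(n+1)\tau}\,v_j\in\Sigma,\qquad\|p-p'\|=\tau\Big\|\sum_j(p'-v_j)\Big\|\le\delta .$$

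So $p$ is within $2\delta$ of some $(u',y')\in E$. By (3),

$$y\ge y'-2\delta\ge g(u')+3\gamma/4\ge g(u)+\gamma/4.\qquad\square$$

**Theorem 3.4.** *There is a constant $c_d$ such that, for every $\gamma\in(0,1]$, every piece excludes with margin $\gamma$ at most*

$$\rho(\gamma):=c_d\,\lceil\log_r(1/\delta(\gamma))\rceil$$

*of the iterates $x^1,x^2,\dots$ of Algorithm 1, counted with multiplicity.*

*Proof.* Apply Lemma 3.3 to $(g,\phi)=(f,\phi^+)$ and to $(g,\phi)=(1-f,1-\phi^-)$. If the piece excludes $x^t$, then $p_g(x^t)$ lies in one of the resulting $O(1)$ simplices. Fix such a simplex $\Sigma$, with its function $g$ and its set $\Gamma$.

By (4), the cuts in $\Gamma$ miss $H_g$, so their weights are never set to zero. Suppose that $p=p_g(x^t)$ lies in $\Sigma$ and that $j$ earlier iterates had this property. Every cut in $\Gamma$ contains all these points. When $R_g$ is returned in iteration $t$, we therefore have $w_g\ge r^j$ on $\Gamma$, and Lemma 3.2 gives

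$$r^j\mu(\Gamma)\le W_g(p)\le3.$$

Thus at most $1+\log_r(3/\mu(\Gamma))$ iterates fall into $\Sigma$. Summing over the simplices proves the claim, and we may take $c_d$ to be an integer. □

Our main result follows.

**Theorem 3.5.** *For every problem (P) with continuous nonlinearities and the oracle of Section 2, Algorithm 1 is correct and terminates. The following hold simultaneously for all $\gamma\in(0,1]$.*

*(a) Let $\mathcal S$ be any finite family of pieces. Within $\rho(\gamma)|\mathcal S|+1$ iterations, the algorithm stops or solves an MIP relaxation with optimal value at least $\inf\{c^\top x:x\in X(\mathcal S,\gamma)\}$.*

*(b) The algorithm stops within $\rho(\gamma)K(\gamma)+1$ iterations.*

*(c) The problem $\Pi^t$ adds $O(rt\log(rt))$ binary variables and constraints per nonlinearity to the description of $X$. Outside the MIP solver, and apart from evaluating the affine maps $p_g$, the first $t$ iterations use $k(rt)^{O(1)}$ operations and oracle calls.*

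*Proof.* By Lemma 3.2, every $\Pi^t$ is a relaxation of (P). Hence a report of infeasibility is correct, and every iterate satisfies $c^\top x^t\le v^*$.

By Theorem 3.4, at most $\rho(\gamma)|\mathcal S|$ iterates lie outside $X(\mathcal S,\gamma)$. If there are $\rho(\gamma)|\mathcal S|+1$ iterates, one of them lies in this set, which proves (a). If $\mathcal S$ is a certificate, that iterate is $\epsilon$-feasible, which proves (b). Termination follows from (b) and Remark 2.3. Part (c) follows from Lemma 3.2 and (2). □

### 3.2. Limited Efficiency of Fixed Subdivision Rules

A *fixed rule with branching $b$* consists of an initial triangulation and, for each simplex that can arise, a subdivision into at most $b$ simplices. Neither may depend on the instance. Red refinement and longest-edge bisection with fixed tie-breaking are examples. We assume no shape regularity, which longest-edge bisection can lose for $d\ge3$; see [1, 17].

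**Theorem 3.6.** *Let $d\ge2$ and consider a fixed rule with branching $b$. For every sufficiently small $\epsilon$ there is a $1$-Lipschitz affine function $\ell:D\to[-1,1]$ with the following property. Let*

$$X=\{(u,y)\in B:\ y\ge|\ell(u)|+2\epsilon\},$$

*and let the only nonlinear constraint be $y=f(u)$, where $f$ is any continuous function with $|\ell|/2\le f\le|\ell|$. Then $K(\epsilon)=O(1)$, but the method of [8] with this rule needs $\Omega(\epsilon^{1-d}/b)$ iterations.*

*Proof.* For any $\ell$, triangulate the parts of $D$ on the two sides of $\{\ell=0\}$ with $O(1)$ simplices. The pieces with $\phi^-=0$ and $\phi^+=|\ell|$ exclude all of $X$ with margin $\epsilon$. So $K(\epsilon)=O(1)$. No point of $X$ is $\epsilon$-feasible, and hence the method can only stop with an infeasible MIP.

Call a simplex *crossed* if $\ell$ takes both values $\pm4\epsilon$ on it. The band (1) over a crossed simplex is convex and contains the two corresponding points of the graph. Their midpoint has $\ell(u)=0$ and $y\ge2\epsilon$, so it belongs to $X$. The final triangulation therefore contains no crossed simplex. Since ancestors of crossed simplices are crossed, every crossed simplex in the refinement forest must be generated and refined. Each refinement takes one iteration.

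Let $G=(I+\mathbf 1\mathbf 1^\top)/(d+1)$. This matrix is invertible and maps $D$ into $D$. Call a simplex $S$ of the forest *large* if $\operatorname{vol}(GS)\ge(16\epsilon)^d$. Suppose that there are $m$ initial simplices and $q<\infty$ large ones. The initial simplices and the children of large simplices that are not themselves large cover $D$. Hence $(m+bq)(16\epsilon)^d\ge\det G$. For small $\epsilon$ there are thus $\Omega(\epsilon^{-d}/b)$ large simplices, and this is also true if $q=\infty$.

Choose $i\in\{1,\dots,d\}$ and $\tau\in[0,1]$ uniformly at random, and put $\ell(u)=(Gu)_i-\tau$. On a large simplex, some coordinate of $Gu$ ranges over an interval of length at least $16\epsilon$. The simplex is therefore crossed with probability at least $8\epsilon/d$. Some choice of $\ell$ crosses $\Omega(\epsilon^{1-d}/b)$ simplices. □

If the Lipschitz constant of $f$ is $O(1)$, Algorithm 1 with $r=2$ solves these instances in $O(\log(1/\epsilon))$ iterations. Computing an optimal uniform approximation in advance does not achieve a comparable size. If $f$ is strongly convex on some ball, a simplex whose band has height at most $\epsilon$ meets the ball in a set of diameter $O(\sqrt\epsilon)$. Then $\Omega(\epsilon^{-d/2})$ simplices are needed, with a constant depending on the ball and the curvature.

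### 3.3. Complexity Analysis

A method with unlimited access to $X$ and unlimited computing time could find a best certificate by itself. Lower bounds therefore need a restriction, and we use one that both Algorithm 1 and the method of [8] satisfy.

**Definition 3.7.** A *solver-driven method* is deterministic and knows $\mathcal F$ and $\epsilon$. In each iteration it chooses sets $R_f\subseteq B$ containing the graphs of the functions $f$. It receives the objective value and the points $(x_f,y_f)$ of a minimizer over $\{x\in X:(x_f,y_f)\in R_f\text{ for all } f\}$, or a report of infeasibility. It has no other information on $X$. It stops when the minimizer is $\epsilon$-feasible or the relaxation is infeasible.

The relaxation has *size at most $s$* if membership in each $R_f$ is determined by the signs of $s_f$ nonconstant affine functions, where $\sum_f s_f\le s$.

For the method of [8] we assume a fixed choice whenever a solution lies in several simplices. Its size is at most a constant times the number of simplices. The size of Algorithm 1 is at most a constant times the number of cuts.

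Both proofs below use the same adversary. It builds a list of points, the $i$-th of which has objective value $i$. The set $X$ is the final list, which can be modeled with one binary variable per point. Given a relaxation, the adversary returns the first listed point contained in it. If there is none, it appends a new point of the relaxation and returns that point. It closes the list when a prescribed state is reached or the size exceeds $s$. Until then, each answer is the unique minimizer for the final $X$. No listed point will be $\epsilon$-feasible, so the method cannot stop earlier.

The first bound adapts the nested-interval argument for online hitting sets; cf. [12].

**Theorem 3.8.** *Let $s\ge m\ge1$ be integers and $\epsilon\le(32s)^{-4}$. For every solver-driven method there is an instance with the single nonlinearity $f(u)=u^2$ and $K(\epsilon)\le2m+1$ on which the method exceeds size $s$ or needs at least*

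$$\frac m{16}\cdot\frac{\log(1/\epsilon)}{\log(32s/m)}$$

*iterations.*

*Proof.* Let $Z_h=\{(u,y):u^2-h^2\le y\le u^2\}$. The abscissas at which a nonvertical line meets $Z_h$ solve $\kappa\le(u-u_0)^2\le\kappa+h^2$ for some $\kappa$ and $u_0$. They are therefore covered by two intervals of length $h$. The same holds for vertical lines.

Put $h_0=1/(4m)$, $\lambda=32s/m$, and $q=\lfloor\log_\lambda\epsilon^{-1/4}\rfloor$. Since $\epsilon^{-1/4}\ge\lambda$, we have $q\ge\frac18\log_\lambda(1/\epsilon)$. For $i=1,\dots,m$, let $J_i$ be the interval of length $h_0$ centered at $(i-\frac12)/m$. A line is *near* $i$ if it meets $Z_{h_0}$ at an abscissa in $J_i$. The intervals $J_i$ are at least $3h_0$ apart, so each line is near at most two indices.

The adversary maintains intervals $I_i\subseteq J_i$, initially $I_i=J_i$. An index is *active* until it has been used $q$ times. The list is closed once at most $m/2$ indices are active.

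To create a point, choose an active index $i$ such that at most $4s/m$ lines of the relaxation are near $i$. Put $h=|I_i|/\lambda$. The abscissas in $I_i$ at which some line meets $Z_h$ have measure at most $8hs/m=|I_i|/4$. Choose $u$ in the middle half of $I_i$ outside this set. The segment from $(u,u^2)$ to $p=(u,u^2-h^2)$ lies in $B$, because $u>h_0$, and it meets no line. Hence $p\in R_f$. Append $p$ and replace $I_i$ by its subinterval $[u-h/2,u+h/2]$.

At every step, $h\ge h_0\lambda^{-q}\ge\epsilon^{1/4}/(4m)\ge8\sqrt\epsilon$. So no listed point is $\epsilon$-feasible. If the size never exceeds $s$, at least $mq/2$ points are created before the method can stop, which gives the stated bound.

Finally, pick $u_i^*$ in the last interval $I_i$. A point created for $i$ has $|u-u_i^*|\le h/2$. It therefore lies at least $3h^2/4>\epsilon$ below the tangent at $u_i^*$. This tangent is the lower boundary of the band (1) on $[u_i^*-h_0,u_i^*+h_0]$. These $m$ intervals are disjoint and extend to a triangulation of $[0,1]$ with $2m+1$ intervals. Its pieces exclude all of $X$ with margin $\epsilon$. □

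For $\log(1/\epsilon)\le r\le1/\epsilon$, Algorithm 1 solves these instances in $O(m\log_r(1/\epsilon))$ iterations with size $O(mr^3)$. As long as this size satisfies the hypothesis on $s$, Theorem 3.8 shows that the number of iterations is optimal for that size up to a constant factor.

The total size in Theorem 3.5 carries a further factor $k$. A counting argument in the style of Angluin [4] shows that this factor is needed as well.

**Theorem 3.9.** *Let $s\ge k$ and $\epsilon<(k/(20s))^2$. For every solver-driven method there is an instance with $k$ nonlinear constraints $y_j=u_j^2$ and $K(\epsilon)\le2k$ on which the method exceeds size $s$ or needs at least $\exp(k^2/(10s))$ iterations.*

*Proof.* Put $N=\lceil4s/k\rceil\le5s/k$ and $h=1/(4N)$, so that $h^2>\epsilon$. For $i=1,\dots,N$, let $\xi_i=(i-\frac12)/N$ and $q_i=(\xi_i,\xi_i^2+h^2)$. Then $q_i$ is the midpoint of the endpoints of the arc of the parabola over $[\xi_i-h,\xi_i+h]$. These $N$ arcs are disjoint.

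A line meets the parabola at most twice. If the $j$-th relaxation uses fewer than $N/2$ lines, some arc meets none of them. All signs are then constant on the convex hull of this arc, so the relaxation contains the corresponding $q_i$. This applies to at least $k-2s/N\ge k/2$ indices $j$. The adversary's new point has such a $q_i$ in each of these components and $(0,0)$ in the others. The list is closed at $T=\lceil e^{k/(2N)}\rceil-1$ points. Unless the size exceeds $s$, the method needs at least $T+1\ge\exp(k^2/(10s))$ iterations.

Now choose $i_1,\dots,i_k\in\{1,\dots,N\}$ independently and uniformly. A given listed point differs from $q_{i_j}$ in component $j$ for every $j$ with probability at most $(1-1/N)^{k/2}\le e^{-k/(2N)}$. Since $T<e^{k/(2N)}$, there is a choice for which no listed point does so. Triangulate the $j$-th domain with the single breakpoint $\xi_{i_j}$. There both bands (1) have upper value $\xi_{i_j}^2$, so they exclude $q_{i_j}$ with margin $\epsilon$. These $2k$ pieces exclude all of $X$. □

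For $\epsilon=(20k)^{-2}$, any solver-driven method that needs only $k^{O(1)}$ iterations on all such instances must therefore use size $\Omega(k^2/\log k)$. Algorithm 1 with $r=2$ needs $O(k\log k)$ iterations and size $O(k^2\log^2k)$.

## 4. An Application: Nonsmooth Nonlinearities

By Theorem 3.5, the existence of a small relaxation is enough to bound the number of iterations. The algorithm does not have to be told about the structure behind it.

Call a function *definable* if its graph is definable in an o-minimal expansion of the real field. This includes semialgebraic functions and, by [23], all functions given by formulas in arithmetic operations, $\exp$, $\log$, real powers, absolute values, and maxima. We use the Yomdin–Gromov parametrization theorem in the form proved by Pila and Wilkie [20]: *a bounded definable set of dimension $d$ is the union of the images of finitely many $C^2$ maps on $(0,1)^d$ whose derivatives up to order two are bounded.*

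**Corollary 4.1.** *Let all $f\in\mathcal F$ be $L$-Lipschitz, with $L\ge1$, and let $r=2$. The number of iterations of Algorithm 1 is*

*(a) $O(k(L/\epsilon)^d\log(L/\epsilon))$ in general;*

*(b) $O(\epsilon^{-j}\log(1/\epsilon))$ if each $f$ is a Lipschitz function of $j$ linear forms;*

*(c) $O(\epsilon^{-d/2}\log(1/\epsilon))$ if each $f$ is definable.*

*In (b) and (c), the constants may depend on $\mathcal F$, but not on $X$, $c$, or $\epsilon$.*

*Proof.* By Theorem 3.5(b) and Remark 2.3, it suffices to cover $D$ with the corresponding number of pieces of height at most $\epsilon/2$.

For (a), triangulate the cubes of a grid of mesh $1/\lceil2L/\epsilon\rceil$ and use constant bounds. For (b), cut $D$ by level sets of the $j$ forms at a spacing of order $\epsilon$. This gives $O(\epsilon^{-j})$ polytopes with $O(1)$ vertices each. Triangulate them and again use constant bounds.

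For (c), parametrize the graph of $f$, and let $\psi$ be one of the maps. Divide $[0,1]^d$ into cubes $Q$ of side $h$. Let $\psi_Q$ be the affine Taylor approximation of $\psi$ at the center of $Q$. For some $M>0$ independent of $h$, we have $\|\psi-\psi_Q\|\le Mh^2$ on $Q\cap(0,1)^d$.

Let $Z$ be the set of points of $D\times\mathbb R$ within distance $2Mh^2$ of $\psi_Q(Q)$. It is a full-dimensional polytope with $O(1)$ vertices, and it contains $\psi(Q\cap(0,1)^d)$. Every $(u,y)\in Z$ is within $3Mh^2$ of the graph, so

$$|y-f(u)|\le\eta:=3(L+1)Mh^2.$$

Triangulate the projection of $Z$ to $D$ without new vertices, and lift each vertex to a point of $Z$. Over each simplex this gives an affine function $\phi$ whose graph lies in $Z$. Hence $\phi^\pm=\phi\pm\eta$ defines a piece. Over all $\psi$ and $Q$, these $O(h^{-d})$ pieces cover $D$. Choosing $h$ of order $\sqrt\epsilon$ with $\eta\le\epsilon/4$ finishes the proof. □

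The functions $|\ell|$ in Theorem 3.6 are semialgebraic and depend on a single linear form. Thus no fixed rule achieves (b) uniformly on these functions for $j<d-1$, or (c) for $d\ge3$.

## 5. Implementation Issues

The bounds on iterations and MIP size also hold with the weaker oracle of [8]. Use that oracle once to build triangulations whose bands (1) have height at most $\epsilon/16$. These are never passed to the MIP solver. In Algorithm 2, replace $H_g$ by the set of points of $B$ on or below the upper boundary of one of the bands for $g$. This set is a finite union of polytopes, so line 3 reduces to linear programming. It contains $H_g$, and its points satisfy $y\le g(u)+\epsilon/16$. By (4), the proof of Theorem 3.4 is unchanged for $\gamma\ge\epsilon/2$. For these margins, all of Theorem 3.5 remains true except the bound on operations and oracle calls.

The analysis uses only that $\Pi^t$ is a relaxation and that $p_g(x^t)\in R_g$. Further valid constraints may therefore be added. In particular, one can run red refinement alongside and impose both relaxations. The number of iterations then satisfies Theorem 3.5 as well as the worst-case bound $O(k(L/\epsilon)^d)$, which removes the logarithm from Corollary 4.1(a).

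Each $R_g$ is a union of $(rt)^{O(1)}$ polytopes. The logarithmic disaggregated model of [22] thus describes it with $O(\log(rt))$ binary variables, at the price of polynomially many continuous variables.

The polynomial in Lemma 3.1 has a large degree that grows with $d$. We have not implemented the algorithm and make no claim about its practical speed.

## 6. Conclusion

For continuous nonlinearities of fixed dimension, adaptive MIP relaxations can match the lower bound of any slightly widened piecewise linear relaxation, spending a logarithmic number of iterations per simplex. The number of iterations until termination is bounded in the same way by the size of a smallest certificate. Fixed subdivision rules admit no such guarantee, and Theorems 3.8 and 3.9 leave little room for improvement among solver-driven methods.

A natural next step is a cheaper way to sample the cuts. It is also open whether the lower bounds extend to randomized methods.
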